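# Planning Coasting and Braking One Speed Target at a Time: Global Optimality up to a Critical Road Slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent planner for automated vehicles combines disengaged coasting, engaged coasting and active braking, in a prescribed order, to reach one speed target on a constant slope. Map data, however, supply a slope profile and several targets. This paper asks whether anything is lost by planning for each target separately and applying the strongest of the resulting decelerations. We keep the planner's traction-free model and its cost, which weights time by $w_t$ and braking effort by $w_u$. We assume finitely many pointwise targets and a braking limit of at least twice the engine drag $a_{\rm eng}$. The last target may be a full stop if the brakes can hold the vehicle there. If the deceleration due to slope and rolling friction nowhere exceeds
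$$a^*=\frac{w_t}{2w_u a_{\rm eng}}-a_{\rm eng},$$
the rule yields the unique global optimum among all switching signals. Moreover, for a single target the prescribed order is optimal and the minimum principle is sufficient. The constant $a^*$ is sharp: each of these three optimality statements fails, at low speed, on some road that exceeds it by an arbitrarily small amount. On a constant slope, the rule is optimal for all weights once the phase order is left free.

**Keywords:** Eco-Driving, Switched Systems, Global Optimality, Selector Control

## I. Introduction

A vehicle that knows of a speed restriction early can shed much of its speed by coasting. Alvarez Prado, Nenchev and Rathgeber [1] cast this maneuver as a switched Optimal Control Problem (OCP) that needs no consumption model. They treat one target on a constant slope, fix the phase order on grounds of comfort, and derive necessary conditions. Varying slopes are left for future work.

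On a real road, a curve, a speed sign and a stop line may all lie within the preview. The simplest way to reuse a single-target planner is to run one copy per target and obey the copy that demands the most deceleration. It is not evident that this is optimal, since the targets interact through the cost and the engaged coasting mode makes the problem nonconvex.

Eco-driving with discrete coasting modes and slope preview is usually solved by dynamic programming, mixed-integer programming or branch and bound [2]–[4]. Exact convex relaxations are known for models with continuous powertrain inputs [5], [6]. The closest uniqueness results on varying slopes come from train control [7], [8], where the cost is energy rather than a mode-dependent braking effort. Selectors have been proved optimal for certain monotone systems [9], but there each candidate input makes one constraint active at the current step and does not plan ahead. Following the most demanding future requirement is classical in production planning with convex costs [10]. To our knowledge, none of these results covers the switched problem of [1].

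This paper shows that, under the assumptions of Sec. II, one explicit bound on the slope settles three questions together. Up to the bound, the phase order of [1] is optimal, every extremal is a global minimizer, and planning for one target at a time is exact. No larger bound guarantees any of these properties at all speeds. The main step is a comparison of extremals that uses the velocity costate while the vehicle coasts and the kinetic energy costate while it brakes.

Sec. II states the problem. Sec. III solves it for one target, and Sec. IV treats several targets and the sharpness of the bound. Sec. V applies the results to the vehicle of [1].

## II. Problem Formulation

We use the distance $s$ as independent variable and $E=v^2/2$ as state, where $v$ is the velocity. The model of [1] then reads
$$E'=-2cE-a(s)-b(s). \tag{1}$$
Here $c>0$ is the air resistance coefficient and $b$ is the commanded deceleration. The road enters through $a(s)=c_rg\cos\alpha(s)+g\sin\alpha(s)$, with slope angle $\alpha$ and rolling coefficient $c_r$. We allow any bounded measurable function $a$.

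Write $e=a_{\rm eng}>0$ and let $B$ be the braking limit. The three modes are:

- $q_1$, disengaged coasting, with $b=0$;
- $q_2$, engaged coasting, with $b=e$;
- $q_3$, braking, with $b\in[0,B]$.

A *trajectory* on $[r,r']$ is a solution of (1) with measurable mode and control signals, positive velocity on $[r,r')$, and finite duration $\int ds/v$. Trajectories with the same velocity profile count as one in uniqueness statements. A trajectory is *ordered* if its modes follow the sequence $q_1q_2q_3$. In every mode sequence, phases may be empty. With weights $w_t,w_u>0$, the cost is
$$J=\int\Big(w_t+\frac{w_u}{2}b^2\,\mathbf 1_{\{q=q_3\}}\Big)\frac{ds}{v}. \tag{2}$$

Given positions $s_0<s_1<\dots<s_n$, the OCP is
$$\min J\quad\text{s.t.}\quad v(s_0)=v_0,\qquad v(s_i)\le V_i\ \ (1\le i<n),\qquad v(s_n)=V_n. \tag{3}$$
The order and number of switches are free. The problem in [1] has $n=1$ and constant $a$, and admits only ordered trajectories.

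**Standing assumptions.** Problem (3) is feasible, $B\ge 2e$, and $v_0,V_1,\dots,V_{n-1}>0$. Either $V_n>0$, or $V_n=0$ and $a+B\ge\delta$ near $s_n$ for some $\delta>0$. In what follows, a trajectory may end at zero velocity only in this last case and only at $s_n$.

Two trajectories with the same state at $r$ satisfy
$$E_2(s)-E_1(s)=\int_r^s\exp\big(-2c(s-\sigma)\big)\,\big(b_1(\sigma)-b_2(\sigma)\big)\,d\sigma. \tag{4}$$
We call a trajectory *saturated* if $b\equiv0$ or $b\equiv B$. By (4), a saturated trajectory is the only one between its end states. Finally, we set
$$\Lambda=2w_ue,\qquad a^*=\frac{w_t}{\Lambda}-e. \tag{5}$$

## III. Indirect Approach for a Single Target

### A. Relaxation and Hamiltonian

As is customary for switched systems [11], we first convexify in the control. The convex envelope of the effort term over the three modes is
$$\ell(b)=\begin{cases}0,&0\le b\le e,\\ \Lambda(b-e),&e\le b\le 2e,\\ w_ub^2/2,&2e\le b\le B.\end{cases}$$
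The relaxed cost $\bar J=\int(w_t+\ell(b))\,ds/v$ satisfies $\bar J\le J$. Equality holds if $b\ge2e$ whenever the mode is $q_3$. The relaxed integrand is still nonconvex in $(E,b)$, because its Hessian determinant is $-\Lambda^2/v^6$ for $e<b<2e$.

The Hamiltonian is $H=(w_t+\ell(b))/v-p\,(2cE+a+b)$. A trajectory is an *extremal* if it has a costate $p$, locally absolutely continuous where $v>0$, such that almost everywhere
$$p'=2cp+\frac{w_t+\ell(b)}{v^3},\qquad b\in\arg\max_{0\le\beta\le B}\{\lambda\beta-\ell(\beta)\},\qquad \lambda:=pv. \tag{6}$$
The quantity $\lambda$ is the velocity costate of [1]. A trajectory is *locally optimal* if it minimizes $\bar J$ among the trajectories with the same end states whose $E$ is uniformly close to its own.

**Lemma 1.** *On every road, $\bar J$ attains its minimum under the constraints of (3). Every locally optimal trajectory is an extremal or is saturated.*

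The proof is given in Appendix A.

### B. Costate dynamics

The maximum condition in (6) gives
$$b=\begin{cases}0,&\lambda<0,\\ e,&0<\lambda<\Lambda,\\ \min\{\lambda/w_u,B\},&\lambda>\Lambda.\end{cases} \tag{7}$$
Let $\ell^*(\lambda)$ be the value of the maximum in (6). It is Lipschitz and equals $e\lambda$ on $[0,\Lambda]$. From (1) and (6),
$$\lambda'=\frac{G(s,\lambda)}{v^2}+c\lambda,\qquad G(s,\lambda)=w_t-\ell^*(\lambda)-a(s)\lambda. \tag{8}$$

Since $G(s,0)=w_t$, the costate $\lambda$ is strictly increasing near each of its zeros. On every road it therefore vanishes at most once, and crosses zero upward.

Now suppose that $a\le a^*$. The function $G$ is affine in $\lambda$ on $[0,\Lambda]$, and $G(s,\Lambda)=\Lambda(a^*-a(s))$. Hence
$$G(s,\lambda)\ge0\qquad\text{for }0\le\lambda\le\Lambda. \tag{9}$$
Because $c\Lambda>0$, the level $\Lambda$ is also met at most once and crossed upward. By (7), every extremal is then an ordered trajectory with $J=\bar J$.

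Within each phase, the right-hand sides of (1) and (8) are locally Lipschitz in $(E,\lambda)$. An initial state and costate therefore determine exactly one solution, for as long as $v>0$.

### C. Comparison of extremals

**Lemma 2.** *If $a\le a^*$, two extremals on $[r,r']$ with the same end states coincide.*

*Proof.* By Sec. III-B we may assume $\lambda_1(r)>\lambda_2(r)$. Let $\tau$ be the first point of $[r,r')$ at which $\lambda_2\ge\Lambda$, and put $\tau=r'$ if there is none.

*Step 1: before both extremals brake.* We claim that $\lambda_1>\lambda_2$ on $[r,\tau]\cap[r,r')$. Otherwise, let $\sigma$ be the first point of equality. On $[r,\sigma]$ we have $b_1\ge b_2$, and so $v_1\le v_2$ by (4). Also $\lambda_1(\sigma)=\lambda_2(\sigma)\le\Lambda$, which gives $\lambda_1\le\Lambda$ on $[r,\sigma]$. By (8),
$$(\lambda_1-\lambda_2)'=G(s,\lambda_1)\Big(\frac1{v_1^2}-\frac1{v_2^2}\Big)+\frac{G(s,\lambda_1)-G(s,\lambda_2)}{v_2^2}+c(\lambda_1-\lambda_2).$$

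Where $\lambda_1\ge0$, the first term is nonnegative by (9). Where $\lambda_1<0$, both extremals have been in mode $q_1$ since $r$, so that term vanishes. Hence $(\lambda_1-\lambda_2)'\ge-C(\lambda_1-\lambda_2)$ on $[r,\sigma]$ for some constant $C$. Gronwall's inequality excludes equality at $\sigma$, which proves the claim.

Thus $b_1\ge b_2$ on $[r,\tau]$. By (4), $E_1(\tau)\le E_2(\tau)$, with equality only if the extremals coincide on $[r,\tau]$. This completes the proof if $\tau=r'$.

*Step 2: while both extremals brake.* Let $\tau<r'$. On $(\tau,r')$ both $\lambda_1$ and $\lambda_2$ exceed $\Lambda$, and the running cost is
$$f(E,b)=\frac{w_t+w_ub^2/2}{\sqrt{2E}}.$$
This function is strictly convex, since $f_{bb}>0$ and its Hessian determinant is $w_u(3w_t+w_ub^2/2)/v^6>0$.

Let $\Delta$ denote the value on extremal 1 minus the value on extremal 2. Each $b_i$ minimizes $f(E_i,b)-p_ib$ over $[0,B]$. Adding the two variational inequalities gives $\Delta p\,\Delta b\ge\Delta f_b\,\Delta b$.

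Put $\Pi=-\Delta p\,\Delta E$. Using $\Delta p'=2c\Delta p-\Delta f_E$ and $\Delta E'=-2c\Delta E-\Delta b$, we obtain
$$\Pi'=\Delta f_E\,\Delta E+\Delta p\,\Delta b\ \ge\ \Delta f_E\,\Delta E+\Delta f_b\,\Delta b\ \ge\ 0. \tag{10}$$
The last inequality is strict wherever $\Delta E\ne0$.

At $\tau$ we have $\lambda_1>\lambda_2>0$ and $v_1\le v_2$. Hence $\Delta p(\tau)>0$ and $\Pi(\tau)\ge0$. It now suffices to show that $\lim_{s\to r'}\Pi(s)\le0$. Indeed, (10) then forces $\Delta E=0$ on $[\tau,r']$, and Step 1 extends this to $[r,\tau]$. If the final velocity is positive, then $\Pi(r')=0$ and we are done.

*Step 3: a full stop.* Near $r'$ we have $a+B\ge\delta$ and $cv_i^2\le\delta/2$. Since $\ell^*(\lambda)\ge\lambda B-\ell(B)$, equation (8) yields
$$v_i^2\lambda_i'\le w_t+\ell(B)-\delta\lambda_i/2.$$
The positive functions $\lambda_i$ are therefore bounded. Together with $|\Delta E|\le C(r'-s)$, this gives
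$$\Pi(s)\le C'(r'-s)\Big(\frac1{v_1}+\frac1{v_2}\Big).$$
If the limit of $\Pi$ were positive, $1/v_1+1/v_2$ would not be integrable. This contradicts the finite durations. ∎

### D. Solving the single-target problem

**Theorem 1.** *Let $n=1$, and suppose that $a\le a^*$ or that $a$ is constant. Then (3) has a unique optimal trajectory, which is also the unique minimizer of $\bar J$. Every extremal and every locally optimal trajectory with the given end states equals it. Moreover:*

1. *If $a\le a^*$, the optimum is ordered. If also $V_1>0$, it is an extremal whose initial costate can be found by bisection.*
2. *If $a$ is a constant greater than $a^*$, the optimal mode sequence is $q_1q_2$ or $q_2q_3q_2$.*

*Proof.* Let $a\le a^*$. By Lemma 1, a minimizer of $\bar J$ exists and is an extremal or saturated. By Lemma 2 and (4), only one trajectory of these two kinds has the given end states. It is ordered and satisfies $J=\bar J$. Since $\bar J\le J$ for all trajectories, it is also the unique minimizer of $J$.

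If $V_1>0$, a saturated optimum also satisfies (6), with $|p(s_0)|$ large. Let $\Phi(\lambda_0)$ be the velocity at $s_1$ obtained by integrating (1), (7) and (8) from $\lambda(s_0)=\lambda_0$. Put $\Phi=0$ if the vehicle stops earlier. Bisection applies to the equation $\Phi=V_1$ once we show that $\Phi$ is nonincreasing.

Suppose that $\lambda_1(s_0)>\lambda_2(s_0)$ but $E_1(s)>E_2(s)>0$ for some $s$. Let $\sigma<s$ be the last point before $s$ at which $E_1=E_2$. By Lemma 2 the solutions coincide up to $\sigma$, so $(p_1-p_2)'=2c(p_1-p_2)$ there. Hence $\lambda_1>\lambda_2$ at $\sigma$ and just after it. By (7) and (4), $E_1\le E_2$ just after $\sigma$, which is a contradiction.

For constant $a>a^*$, Appendix B establishes the two mode sequences, the equality $J=\bar J$ on extremals, and the conclusion of Lemma 2. The uniqueness argument above then applies again. ∎

## IV. Selector Approach for Several Targets

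Consider a state at position $r$ and a target with $s_i>r$. For $i<n$, let $\hat V_i$ be the smaller of $V_i$ and the velocity at $s_i$ under disengaged coasting from this state. Put $\hat V_n=V_n$. The *plan for target $i$* is the optimal trajectory from the current state to $(s_i,\hat V_i)$, with all other targets ignored. In particular, the plan is to coast if coasting already satisfies the target.

**Theorem 2.** *Suppose that $a\le a^*$ or that $a$ is constant. Then (3) has a unique optimal trajectory $(v^\circ,b^\circ)$. For every $r\in[s_{k-1},s_k)$, the plans $(v^{r,i},b^{r,i})$ from $(r,v^\circ(r))$ exist for all $i\ge k$, and*
$$v^\circ=\min_{i\ge k}v^{r,i}\ \ \text{on }[r,s_k],\qquad b^\circ(r+)=\max_{i\ge k}b^{r,i}(r+). \tag{11}$$
*Up to the next target that it meets with equality, the optimum coincides with the plan for that target.*

A vehicle that follows the slowest plan is therefore globally optimal, provided it replans whenever it passes a target. Replanning at finitely many further points changes nothing.

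*Proof.* Let $v^\circ$ minimize $\bar J$ under the constraints of (3), as in Lemma 1.

*The plans exist.* For $i=n$, the trajectory $v^\circ$ itself reaches the target. For $i<n$, the coasting trajectory lies above $v^\circ$ by (4). The value $\hat V_i$ lies between their velocities at $s_i$, so a convex combination of the two controls reaches it. Theorem 1 now gives the plans. By splicing, every sub-arc of a plan is the unique minimizer of $\bar J$ between its end states.

*No plan falls below $v^\circ$.* We use the exchange argument familiar from the theory of minimal geodesics [12]. The inequality $v^\circ\le v^{r,i}$ holds at $r$ and at $s_i$. If it fails in between, there is an interval with $v^{r,i}<v^\circ$ in its interior and equality at its ends. Replace $v^\circ$ by the plan on this interval. The velocity does not increase, so all targets are still satisfied, while $\bar J$ strictly decreases. This contradicts optimality.

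*One plan equals $v^\circ$.* Let $j\ge k$ be the first index with $v^\circ(s_j)=V_j$. Then $\hat V_j=V_j$. No constraint is active in $(r,s_j)$, so $v^\circ$ is locally optimal on $[r,s_j]$. By Theorem 1, it equals $v^{r,j}$ there.

This proves the first identity in (11). The second follows from (4), because the controls of the plans are piecewise continuous. Applied at $r=s_0,\dots,s_{n-1}$, the first identity determines $v^\circ$ uniquely. Finally, $v^\circ$ is a concatenation of plans, so $J=\bar J$ on it. It is therefore also the unique minimizer of $J$. ∎

The next theorem shows that $a^*$ cannot be replaced by a larger constant. It is proved in Appendix C, using short maneuvers at low speed.

**Theorem 3.** *Fix $c,e,B,w_t,w_u$ and any $\eta>0$. Each of the following occurs for some feasible problem with positive target velocities, on a piecewise constant road with $|a-a^*|\le\eta$:*

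1. *$n=1$, and the infimum of $J$ over ordered trajectories exceeds the infimum over all trajectories.*
2. *$n=1$, and there is a locally optimal extremal that is not globally optimal.*
3. *$n=2$, and every optimal trajectory passes $s_1$ strictly more slowly than every optimal plan from the initial state for either target.*

Beyond the threshold, the selector still gives a guarantee after one weight is adjusted.

**Corollary 1.** *Let $a\le\bar a$ with $\bar a>a^*$, and put $\kappa=(\bar a+e)/(a^*+e)$. Run the selector with time weight $\kappa w_t$. In the original cost, the resulting trajectory is within a factor $\kappa$ of the infimum of (3).*

*Proof.* By (5), the modified cost $\tilde J$ has threshold $\bar a$. The selector therefore minimizes it by Theorem 2. The claim follows from $J\le\tilde J\le\kappa J$. ∎

## V. Case Study

The values in this section follow from closed-form expressions and the data reported in [1]. No new simulation is involved.

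The vehicle of [1] has $w_t=1$, $w_u=0.1$, $e=0.4\ \mathrm{m/s^2}$, $B=2\ \mathrm{m/s^2}$ and $c_r=0.015$. This gives $a^*=12.1\ \mathrm{m/s^2}$, whereas every road satisfies
$$a\le g\sqrt{1+c_r^2}<9.82\ \mathrm{m/s^2}.$$
For this vehicle, the slope condition thus holds on every road. Table I shows that it can become restrictive with stronger recuperation or a larger effort weight.

**Table I. Critical slopes for $c_r=0.015$.**

| $w_u/w_t$ (SI units) | $e$ (m/s²) | $a^*$ (m/s²) | Critical slope angle |
|---|---|---|---|
| 0.1 | 0.4 | 12.1 | none |
| 0.1 | 1.0 | 4.0 | 23.2° |
| 1 | 0.4 | 0.85 | 4.1° |
| 1 | 1.0 | −0.5 | −3.8° |

The scenario of [1] slows from 150 km/h to 100 km/h over 500 m. The switching conditions derived there are $\lambda=0$ and $\lambda=\Lambda$. Both levels are crossed only upward. A solution of that boundary value problem with positive phase durations and admissible deceleration is therefore an extremal in the sense of (6). The reported solution has positive durations and a peak braking command of about $1.6\ \mathrm{m/s^2}$. Up to its numerical accuracy, Theorem 1 identifies it as the global optimum among all switching signals.

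That trajectory passes 410 m at about 120 km/h. An additional target of 130 km/h at this position changes nothing. With a target of 110 km/h, Theorem 2 shows that the optimum on the first 410 m is exactly the plan for the new target alone.

## VI. Conclusion and Outlook

For the switched braking model of [1], and under the assumptions of Sec. II, the problem with several targets decomposes exactly into single-target problems whenever $a\le a^*$ or the slope is constant. In the first case, the phase order chosen in [1] for comfort is also optimal for each plan. As a bound valid for all roads and speeds, $a^*$ is best possible.

Two extensions remain open. The counterexamples use low speeds, so a larger threshold may hold above a given minimum speed. Traction and speed limits that must be held along a descent are also outside the present model.

## Appendix A. Existence and Necessary Conditions

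*Existence.* First enlarge the admissible class to all solutions of (1) with $E\ge0$ and finite duration that satisfy the constraints. A minimizing sequence has a subsequence with $b_m\rightharpoonup b$ in $L^2$ and $E_m\to E$ uniformly. For $\gamma>0$, the weights $1/(v_m+\gamma)$ converge uniformly. Convexity of $\ell$ then gives
$$\liminf\bar J(b_m)\ge\int\frac{w_t+\ell(b)}{v+\gamma}\,ds.$$
Letting $\gamma\to0$ shows that $b$ is a minimizer in the enlarged class.

Suppose that $E(r)=0$ for some $r<s_n$. Take a feasible trajectory $(\tilde E,\tilde b)$ of (3), so that $\tilde E(r)>0$. For $0<\theta\le1/2$, the control $b_\theta=(1-\theta)b+\theta\tilde b$ is admissible and $v_\theta\ge\sqrt{1-\theta}\,v$. Since $\ell$ is Lipschitz,
$$\frac{\bar J(b_\theta)-\bar J(b)}{\theta}\le C\int\frac{ds}{v}+\int(w_t+\ell(b))\,\frac{1/v_\theta-1/v}{\theta}\,ds.$$

The last integrand is at most $C/v$. As $\theta\to0$, it tends almost everywhere to $(w_t+\ell(b))(E-\tilde E)/v^3$. Because $E(s)\le C|s-r|$, this limit has integral $-\infty$. Fatou's lemma contradicts minimality. Hence $E>0$ on $[s_0,s_n)$.

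*Necessary conditions.* Consider a locally optimal trajectory on $[r,r']$ with positive final velocity. We apply the minimum principle for data measurable in the independent variable [13, Thm. 6.2.1]. It provides $p_0\in\{0,1\}$ and an absolutely continuous $p$, not both zero, such that almost everywhere $p'=-\partial H_0/\partial E$ and $b$ minimizes
$$H_0=p_0\,\frac{w_t+\ell(b)}{v}-p\,(2cE+a+b).$$
For $p_0=1$ this is (6). For $p_0=0$ we have $p'=2cp$ and $p\ne0$, so the trajectory is saturated.

Now let the final velocity be zero, and suppose that the trajectory is not saturated. For $\sigma$ close to $r'$, its restriction to $[r,\sigma]$ is locally optimal and not saturated. The values $p(r)$ for which (6) holds on $[r,\sigma]$ thus form a nonempty closed set. This set is bounded, because large $|p(r)|$ forces saturation. The sets decrease as $\sigma\to r'$, so they have a common point. That point gives a costate on all of $[r,r')$. ∎

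## Appendix B. Constant Slopes Above the Threshold

Let $a>a^*$ be constant, so that $a+e>0$. Along an extremal on $[r,r']$, define $\mu$ by
$$\ell^*(\lambda)+\lambda(a+cv^2)=w_t+\mu v. \tag{12}$$
Since $(\ell^*(\lambda))'=b\lambda'$ almost everywhere, (1) and (8) show that $\mu$ is constant. It is the distance costate of [1]. There are two cases.

*Case $\lambda(r)<0$.* If $\lambda$ reaches zero, then (12) gives $\mu<0$. At $\lambda=\Lambda$, it would give $\mu v=\Lambda(a-a^*+cv^2)>0$. Hence $\lambda<\Lambda$ throughout, and the mode sequence is $q_1q_2$.

*Case $\lambda(r)\ge0$.* Then $\lambda>0$ after $r$, so $b\ge e$ and $v$ is strictly decreasing. The left side of (12) is strictly increasing in $\lambda\ge0$. Therefore $\lambda>\Lambda$ exactly when
$$\mu v>\Lambda(a-a^*+cv^2).$$
This holds on an interval of velocities, and equality holds for at most two velocities. The mode sequence is thus $q_2q_3q_2$.

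In both cases, (7) gives $J=\bar J$.

Now take two extremals with the same end states. If at least one belongs to the first case, their controls are pointwise ordered in $s$, and they coincide by (4). If both belong to the second case, (12) and (7) show that the one with larger $\mu$ has at least as large a control at almost every velocity. Both cover the same distance
$$r'-r=\int_{v(r')}^{v(r)}\frac{v\,dv}{a+cv^2+b(v)}.$$
Their controls therefore agree almost everywhere as functions of $v$, and the extremals coincide. ∎

## Appendix C. Sharpness of the Threshold

*Construction.* Dividing $s$ and $E$ by $\varepsilon^2$ replaces $c$ by $c\varepsilon^2$, divides the cost by $\varepsilon$, and leaves the other parameters unchanged. It therefore suffices to give examples on $[0,3]$ with drag coefficient $c\varepsilon^2$, for small $\varepsilon$.

Put $d=a^*+e>0$. Fix $E(0)=E_0>3(|a^*|+\eta+B)+2$, so that every control keeps $E\ge1$ for small $\varepsilon$. The final condition is $E(3)=E_0-3d-2e$. For constants $g_1,g_2\in(0,\eta)$ to be chosen, let
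$$a(s)=\begin{cases}a^*-g_1,&s\in[1-\varepsilon,1],\\ a^*+g_2,&s\in[2-\varepsilon,2],\\ a^*,&\text{otherwise.}\end{cases}$$

The function $\rho(b)=\ell(b)-\Lambda(b-e)$ is nonnegative and vanishes exactly on $[e,2e]$. We have $w_t+\ell(b)=\Lambda(a^*+b)+\rho(b)$ and $b=-vv'-c\varepsilon^2v^2-a$. Hence, uniformly over all feasible trajectories,
$$K:=\frac{\bar J-\Lambda\,(v(0)-v(3))}{\varepsilon\Lambda}=\frac{g_1}{v(1)}-\frac{g_2}{v(2)}+\frac1{\varepsilon\Lambda}\int_0^3\frac{\rho(b)}{v}\,ds+O(\varepsilon). \tag{13}$$
For $x\in[0,1]$, define
$$y_1(x)=\sqrt{2(E_0-d-ex)},\qquad y_2(x)=\sqrt{2(E_0-2d-e-ex)},\qquad F=\frac{g_1}{y_1}-\frac{g_2}{y_2}.$$

*Lower bound.* Consider feasible trajectories with $K$ bounded above as $\varepsilon\to0$. By (13), $\int\rho(b)\,ds\to0$. Along a subsequence, the controls therefore converge weakly to a control with values in $[e,2e]$. The states converge uniformly to $E_0-d\cdot s-eX(s)$, where
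$$X(0)=0,\qquad X(3)=2,\qquad 0\le X'\le1.$$
Put $x=X(1)$. Since $X(2)\le x+1$, along this subsequence
$$v(1)\to y_1(x),\qquad \liminf K\ge F(x). \tag{14}$$

*Upper bounds.* Use $b=2e$ in mode $q_3$. By the intermediate value theorem, the sequence $q_2q_3$ meets the final condition with a switch at $1+o(1)$, and then $K\to F(0)$. Likewise, $q_3q_2$ meets it with a switch at $2+o(1)$, and then $K\to F(1)$ and $v(1)\to y_1(1)$. Both trajectories have $J=\bar J$.

*Shape of $F$.* We have
$$F'=e\,y_2^{-3}\big(g_1(y_2/y_1)^3-g_2\big),$$
and $y_2/y_1$ is strictly decreasing. On any subinterval, $F$ therefore attains its minimum only at endpoints. Choose $g_2/g_1$ so that $F(0)=F(1)$. Then $F(1/2)>F(1)$. The difference $F(1)-F(0)$ is strictly decreasing in $g_2$.

*Proof of statement 1.* Increase $g_2$ slightly, so that $F(1)<F(0)$. Formula (13) also holds for $J$ if $\rho$ is replaced by $\Lambda e$ in $q_1$, by $0$ in $q_2$, and by $w_u(b-2e)^2/2$ in $q_3$.

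For ordered trajectories whose rescaled cost is bounded above, the limiting control is thus first $e$ and then $2e$. The condition $X(3)=2$ places the switch at $1$, so $x=0$. By (14), the rescaled cost is asymptotically at least $F(0)$. The sequence $q_3q_2$ is therefore cheaper than the infimum over ordered trajectories for small $\varepsilon$.

*Proof of statements 2 and 3.* Instead, decrease $g_2$ slightly, so that
$$F(0)<F(1)<F(1/2).$$
Add the target $s_1=1$, $V_1=y_1(1/2)$, which imposes $x\ge1/2$ in the limit. From (14) and the upper bounds we obtain the following.

- Minimizers of $\bar J$ for the final target alone have $K\to F(0)$ and $v(1)\to y_1(0)>V_1$.
- Minimizers of $\bar J$ for both targets have $K\to F(1)$ and $v(1)\to y_1(1)<V_1$.

A plan for the first target arrives with velocity exactly $V_1$, because coasting arrives faster.

For small $\varepsilon$, a two-target minimizer leaves the first constraint inactive. It is therefore locally optimal for the final target alone, but not globally optimal. It is not saturated, since other trajectories share its end states, so it is an extremal by Lemma 1. It also passes $s_1$ more slowly than the plans for both targets.

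It remains to transfer these conclusions from $\bar J$ to $J$. At $\lambda=\Lambda$, the right side of (8) equals
$$\Lambda\Big(\frac{a^*-a}{v^2}+c\varepsilon^2\Big).$$
For small $\varepsilon$, this has a fixed nonzero sign on each of the five road pieces. Every extremal thus meets the levels $0$ and $\Lambda$ finitely often, and has $J=\bar J$ by (7). Consequently, $J$ and $\bar J$ have the same minimizers in all three problems. ∎
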